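# An Eckart–Young Theorem for Mixtures of LoRAs on Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

The Eckart–Young theorem gives the exact error with which one low-rank adapter (LoRA) can imitate a dense weight update. We prove its counterpart for a mixture that activates $k$ of $n$ LoRAs with total active rank $kr$, for a linear target $\Delta$ and Gaussian inputs in dimension $D$. As $k$, $r$ and $n/k$ grow, we determine the optimal squared error up to $o(D\|\Delta\|_{\rm op}^2)$ for every spectrum. We do so for three classes of routers: unrestricted routers, routers with convex cells, and top-$k$ selection from affine scores. In each class, constant routing weights attain the optimum over all input-dependent weights.

The selection rule, however, changes the law. For the identity target with negligible active rank, put $R=2k\ln(en/k)/D$. Selecting one LoRA from each of $k$ groups by linear scores reaches relative error $e^{-R}$, whereas the best top-$k$ router reaches only $1/(1+R)$. The main step is a dimension-free bound, with sharp leading constant, on how precisely a top-$k$ set can locate its input. The matching top-$k$ construction uses one shared LoRA and $k-1$ routed LoRAs of rank one. Equal ranks suffice when $r/\ln(n/k)$ tends to zero or infinity.

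## 1 Introduction

A LoRA (Hu et al., 2021) replaces a dense weight update by a low-rank matrix. For one layer and squared loss, the Eckart–Young theorem (1936) describes the loss completely: the best adapter keeps the leading singular directions and discards the rest. A mixture of LoRAs tries to improve on this at the same active rank by letting a router choose among adapters for each input.

Qiu et al. (2026) observe that learned routing weights often concentrate on a single adapter. Their method, ReMix, gives the same constant weight to all $k$ active LoRAs and selects them at inference as the top $k$ of $n$ linear scores. They find that it outperforms one LoRA of rank $kr$, and they explain its improvement with $k$ by the number $\binom nk$ of available subsets. This leaves two questions. Do constant weights sacrifice expressive power? And how much is the choice among $\binom nk$ subsets worth?

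We answer both for one layer with a linear target and Gaussian inputs. The results concern approximation and make no claim about training.

- **An Eckart–Young law for mixtures.** For large $k$, $r$ and $n/k$, we give the optimal error for each of three router classes as an explicit convex program in the singular values, up to $o(D\|\Delta\|_{\rm op}^2)$ (Theorem 1).
- **Optimality of constant weights.** The lower bounds allow arbitrary input-dependent weights. The matching constructions use constant ones.
- **The capacity of top-$k$ selection.** Counting subsets gives the right answer for the two larger classes, but the wrong one for affine top-$k$ routers. Outside $O(k+\ln n)$ directions, their budget $2k\ln(en/k)$ bounds a sum of signal-to-noise ratios. Counting only bounds a sum of logarithms (Theorem 3).
- **Consequences for ReMix.** For equal ranks and linear top-$k$ routing, the law remains exact when $r/\ln(n/k)$ tends to zero or infinity. In between, our bounds differ by a factor of two in rank and routing budget.

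## 2 Motivation: What Routing Is Worth

We first define the approximation problem, then state its solution, and finally isolate the obstruction specific to top-$k$ selection.

### 2.1 Preliminaries: Mixtures and Routers

Let $X\sim\gamma:=\mathcal N(0,I_D)$. Let $\Delta\in\mathbb R^{D\times D}$ be the target update, with squared singular values $\lambda_1\ge\dots\ge\lambda_D$. A nonsingular input covariance can be absorbed into $\Delta$. For $1\le k<n$, a *mixture* and its error are

$$
f(x)=\sum_{i\in S(x)}\pi_i(x)W_ix,\qquad \operatorname{Err}(f)=\mathbb E|\Delta X-f(X)|^2 .
$$

The router $S$ assigns a $k$-subset of $[n]$ to each input, and the weights $\pi_i$ are arbitrary measurable real functions. The mixture has *active rank at most $m$* if

$$V_S:=\sum_{i\in S}\operatorname{range}(W_i)$$

has dimension at most $m$ for every selected $S$. LoRAs of rank $r$ give $m=kr$, but we also allow unequal ranks. *Constant weights* means $\pi_i\equiv\omega>0$, and by rescaling the $W_i$ we take $\omega=1$.

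A *cell* is the set of inputs that select a given subset. We consider three nested classes of routers, breaking ties by index.

- **all:** every measurable router.
- **cvx:** routers whose cells are convex. An example splits the LoRAs into $k$ groups and selects the highest linear score in each group.
- **top:** routers that select the $k$ largest of $n$ affine scores $\ell_i(x)$. This includes ReMix at inference.

For a class $\bullet$, let $\mathcal E_\bullet$ be the infimum of the error at active rank at most $m$. Let $\mathcal E_\bullet^{\rm const}$ be the same infimum with constant weights. Define

$$
L:=\ln(en/k),\qquad \beta:=2kL\ \ge\ 2\ln\binom nk .
$$

We call $\beta$ the *routing budget*.

### 2.2 Theoretical Analysis

Write $\operatorname{kl}(q\|\delta)=q\ln\frac q\delta+(1-q)\ln\frac{1-q}{1-\delta}$. With all variables in $[0,1]$, define

$$
\begin{aligned}
\Phi_{\rm all}(m,b)&=\min\Big\{\sum_j\lambda_j\delta_j:\ \sum_jp_j\le m,\ \sum_j\operatorname{kl}(1-p_j\|\delta_j)\le b\Big\},\\
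\Phi_{\rm cvx}(m,b)&=\min\Big\{\sum_{j>m}\lambda_j\delta_j:\ \sum_{j>m}\ln\frac1{\delta_j}\le b\Big\},\\
\Phi_{\rm top}(m,b)&=\min\Big\{\sum_{j>m}\lambda_j\delta_j:\ \sum_{j>m}\Big(\frac1{\delta_j}-1\Big)\le b\Big\}.
\end{aligned}
$$

Here $\delta_j$ is the fraction of direction $j$ left unexplained, and $p_j$ is the average rank spent on it. At $b=0$ all three programs equal the Eckart–Young error $\sum_{j>m}\lambda_j$.

**Theorem 1 (Eckart–Young law for mixtures).** *For every $\varepsilon>0$ there is $K$ with the following property. If $k,r,n/k\ge K$ and $m=kr$, then for every $D$, every $\Delta$ and each $\bullet\in\{{\rm all},{\rm cvx},{\rm top}\}$,*

$$
\Phi_\bullet(m,\beta)-\varepsilon\lambda_1D\ \le\ \mathcal E_\bullet\ \le\ \mathcal E_\bullet^{\rm const}\ \le\ \Phi_\bullet(m,\beta)+\varepsilon\lambda_1D .
$$

Appendix B.5 derives this from the constructions of Section 3 and the following bounds, which hold at every size.

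**Theorem 2 (lower bounds for arbitrary weights).** *For all $n,k,m,D$ and $\Delta$,*

$$
\mathcal E_{\rm all}\ge\Phi_{\rm all}\Big(m,2\ln\binom nk\Big),\qquad
\mathcal E_{\rm cvx}\ge\Phi_{\rm cvx}\Big(m,2\ln\binom nk\Big).
$$

*For every $\varepsilon\in(0,1)$ there is $C_\varepsilon$, depending only on $\varepsilon$, such that*

$$
\mathcal E_{\rm top}\ge\Phi_{\rm top}\big(m+s,\ (1+\varepsilon)\beta+s\big),\qquad s:=\lceil C_\varepsilon(k+\ln n)\rceil .
$$

The proof is in Appendix B.2. Note that $s=o(\beta)$ when $k,n/k\to\infty$.

### 2.3 The Precision of a Top-$k$ Set

Let $C_S=\operatorname{Cov}(X\mid S)$. On a convex cell $C_S\preceq I$, so its eigenvalues have the form $1/(1+u_j(S))$ with $u_j(S)\ge0$. The number $u_j(S)$ is the signal-to-noise ratio with which the selected subset reveals one direction of the input.

Counting subsets gives $\mathbb E\sum_j\ln(1+u_j)\le\beta$. For top-$k$ routers, the logarithm can essentially be removed.

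**Theorem 3 (precision budget).** *For every $\varepsilon\in(0,1)$ there is $C_\varepsilon$ such that every affine top-$k$ router, in every dimension and for every $\sigma\in(0,1)$, satisfies*

$$
\mathbb E\sum_{j=1}^D\frac{u_j(S)}{1+\sigma^2u_j(S)}\ \le\ (1+\varepsilon)(1+\sigma^2)\beta+\frac{C_\varepsilon(k+\ln n)}{\sigma^2}.
$$

No balance, incoherence or norm condition is imposed on the scores. The proof, in Appendix B.1, has three steps.

1. We reveal the leading scores in a sparse random subpool. Inside the resulting convex cell, about $k$ half-spaces are active on average.
2. We bound the Gaussian area of their boundaries by the entropy of the subpool's partition.
3. We perturb the input within its cell. The area bound shows that the selected set has little entropy given the perturbed input, and this limits its precision.

## 3 Optimal Mixtures with Constant Weights

### 3.1 Top-$k$ Selection: Shared and Rank-One LoRAs

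We reserve $k_0$ slots for shared LoRAs that reproduce the leading singular directions. Every other LoRA has a Gaussian router vector $g_i$ and computes $\Delta M g_ig_i^\top x$, for one fixed matrix $M$. Its routing score therefore also serves as its only hidden activation.

**Theorem 4 (top-$k$ construction).** *For every $\varepsilon\in(0,1)$ there is $K$ such that the following holds when $n/k\ge K$. Let $0\le k_0<k$, and assign ranks with sum $m_0$ to $k_0$ shared LoRAs. Constant-weight mixtures with a linear top-$k$ router, containing two copies of each shared LoRA and otherwise only LoRAs of rank at most one, attain*

$$
\inf_f\operatorname{Err}(f)\le\Phi_{\rm top}\big(m_0,\ (1-\varepsilon)(1-k_0/k)\beta\big).
$$

The proof is in Appendix B.3.

### 3.2 Grouped Selection: Linear and Energy Scores

We split the LoRAs into $k$ groups, assign the groups orthogonal parts of the input space, and select one LoRA per group. Every LoRA has the form $\Delta P_i$, where $P_i$ is an orthogonal projection of rank at most $r$.

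**Theorem 5 (grouped constructions).** *For every $\varepsilon>0$ there is $K$ such that, when $r,n/k\ge K$, grouped mixtures with constant weights attain error at most*

1. *$\Phi_{\rm all}(kr,\beta)+\varepsilon\lambda_1D$ using the scores $|P_ix|^2$;*
2. *$\Phi_{\rm cvx}(kr,\beta)+\varepsilon\lambda_1D$ using linear scores.*

The proof is in Appendix B.4.

## 4 Consequences

### 4.1 Comparing Selection Rules

Take $\Delta=I$, with $k,r,n/k\to\infty$, $m/D\to\alpha<1$ and $\beta/D\to R$. By symmetry and convexity, Theorem 1 gives the following limits.

| Router | Optimal error divided by $D$ | At $\alpha=1/4$, $R=3$ |
|---|---|---|
| None (one LoRA of rank $m$) | $1-\alpha$ | $0.75$ |
| Affine top-$k$ | $(1-\alpha)^2/(1-\alpha+R)$ | $0.15$ |
| Convex cells | $(1-\alpha)e^{-R/(1-\alpha)}$ | $0.0137$ |
| Unrestricted | the root $\delta\le1-\alpha$ of $\operatorname{kl}(1-\alpha\Vert\delta)=R$ | $0.0087$ |

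At $\alpha=0$, relative error $\delta$ requires $R=\ln(1/\delta)$ with grouped linear scores and $R=1/\delta-1$ with top-$k$ selection. The grouped router wins even though it can select only a subfamily of the $\binom nk$ subsets.

### 4.2 Equal Ranks

Let $\mathcal E_{\rm ReMix}$ be the optimal error with constant weights, a linear top-$k$ router, and rank at most $r$ for every LoRA.

**Corollary 6 (the ReMix architecture).** *Let $k,n/k\to\infty$.*

1. *If $r/L\to0$ or $r/L\to\infty$, then $\mathcal E_{\rm ReMix}=\Phi_{\rm top}(kr,\beta)+o(\lambda_1D)$.*
2. *If $\lambda_j=j^{-a}$ with fixed $1<a<2$, $r=o(L)$ and $D/\beta\to\infty$, then*
$$
\mathcal E_{\rm ReMix}\sim\mathcal E_{\rm top}\sim\frac1{a-1}\Big(\frac a{2-a}\Big)^a\beta^{1-a}.
$$

The proof is in Appendix B.5. For $a=3/2$, the mixture matches a single LoRA of rank about $\beta/27$, which is asymptotically much larger than $kr$.

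When $r$ and $L$ are comparable, we do not determine the equal-rank optimum exactly. Theorem 2 still applies, and Theorem 4 with $k_0=\lfloor k/2\rfloor$ matches it with about half the rank and half the budget.

### 4.3 Small Pools and Other Inputs

Since $1-\delta\le\ln(1/\delta)$, Theorem 2 shows that a router with convex cells improves on the Eckart–Young error by at most $2\lambda_{m+1}\ln\binom nk$. For $n=8$ and $k=4$ this is below $8.5\lambda_{m+1}$, whatever the rank. Any larger gain must come from structure beyond a linear target on Gaussian inputs.

The lower bounds use only that $f(x)\in V_{S(x)}$, so they also cover nonlinear experts of width $r$. They extend to inputs $Z+X$ with $Z$ independent of $X$ and otherwise arbitrary, by conditioning on $Z$. For unrestricted routers, this replaces $m$ by $m+1$ to account for the offset $\Delta Z$.

## 5 Related Work

The closest result is that of Boix-Adserà (2025). For hard gates and isotropic Gaussian inputs, it shows that the identity cannot be approximated below a constant error when $kr<D/2$ and $n^k\le e^{cD}$. We obtain the asymptotically exact error, for every spectrum and budget and with arbitrary weights.

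Boix-Adserà and Rigollet (2025) prove separations governed by $\binom nk$ when $D\gtrsim k\ln^2n$, using a constant-factor bound in terms of singular-value tails. Su et al. (2026) study the combinatorial expressivity of sparse routing through tropical geometry. Our results show that subset counts no longer describe the approximation power of top-$k$ routing once $\beta$ is comparable to $D$. Zeng and Lee (2024) analyze the expressive power of LoRA without routing.

Shevchenko et al. (2023) find sharp limits for two-layer autoencoders with odd coordinatewise activations on Gaussian data, and show that they miss the rate–distortion bound. Their Hermite expansion relies on coordinatewise activations, whereas top-$k$ selection couples all scores.

The components of our constructions are known: shared experts (Dai et al., 2024), one expert per group (Yang et al., 2021), and routing by activation norm (Lv et al., 2025). Our contribution is their optimality. Appendix A credits the mathematical precedents.

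## 6 Conclusion

For a linear update on Gaussian inputs, large mixtures of LoRAs lose nothing to first order by using constant weights. Their optimal error is determined by the active rank, the routing budget and the selection rule. Affine top-$k$ selection uses that budget less efficiently than grouped selection. The exact top-$k$ law remains open for bounded $k\ge2$ with exponentially large pools, and for equal ranks comparable to $\ln(n/k)$.

## References

- M. Akçakaya and V. Tarokh. A frame construction and a universal distortion bound for sparse representations. *IEEE Trans. Signal Process.*, 2008.
- L. P. Barnes, Y. Han and A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR*, 2020.
- E. Boix-Adserà. Secret mixtures of experts inside your LLM. arXiv:2512.18452, 2025.
- E. Boix-Adserà and P. Rigollet. The power of fine-grained experts: Granularity boosts expressivity in mixture of experts. arXiv:2505.06839, 2025.
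- H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 1976.
- S. Chewi and A.-A. Pooladian. An entropic generalization of Caffarelli's contraction theorem via covariance inequalities. *C. R. Math.*, 2023.
- K. Clarkson and P. Shor. Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.*, 1989.
- D. Dai et al. DeepSeekMoE. arXiv:2401.06066, 2024.
- P. Diaconis and D. Ylvisaker. Conjugate priors for exponential families. *Ann. Statist.*, 1979.
- C. Eckart and G. Young. The approximation of one matrix by another of lower rank. *Psychometrika*, 1936.
- M. Fathi. Stein kernels and moment maps. *Ann. Probab.*, 2019.
- A. Fletcher, S. Rangan, V. Goyal and K. Ramchandran. Denoising by sparse approximation: Error bounds based on rate-distortion theory. *EURASIP J. Appl. Signal Process.*, 2006.
- E. Hu et al. LoRA: Low-rank adaptation of large language models. arXiv:2106.09685, 2021.
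- K.-H. Lee and D. Petersen. Optimal linear coding for vector channels. *IEEE Trans. Commun.*, 1976.
- A. Lv et al. Autonomy-of-experts models. arXiv:2501.13074, 2025.
- A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, 1973.
- R. Qiu et al. ReMix: Reinforcement routing for mixtures of LoRAs in LLM finetuning. arXiv:2603.10160, 2026.
- C. Shannon. Coding theorems for a discrete source with a fidelity criterion. *IRE Nat. Conv. Rec.*, 1959.
- A. Shevchenko, K. Kögler, H. Hassani and M. Mondelli. Fundamental limits of two-layer autoencoders, and achieving them with gradient methods. *ICML*, 2023.
- Y. Su, H. Tang, Z. Gong and Y. Liu. Sparsity is combinatorial depth: Quantifying MoE expressivity via tropical geometry. arXiv:2602.03204, 2026.
- M. Talagrand. How much are increasing sets positively correlated? *Combinatorica*, 1996.
- A. Yang et al. M6-T: Exploring sparse expert models and beyond. arXiv:2105.15082, 2021.
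- Y. Zeng and K. Lee. The expressive power of low-rank adaptation. *ICLR*, 2024.

## A Related Work (Cont'd)

The program $\Phi_{\rm cvx}(0,\cdot)$ is the Gaussian distortion–rate function, and Theorem 5 uses random coding (Shannon, 1959). Covering bounds for isotropic sources by unions of subspaces appear in Fletcher et al. (2006) and Akçakaya and Tarokh (2008). The program $\Phi_{\rm top}(0,\cdot)$ is known from linear analog transmission (Lee and Petersen, 1976).

Theorem 3 borrows random subsampling from Clarkson and Shor (1989). Its last step uses the level-one inequality (Talagrand, 1996), much as Barnes et al. (2020) do.

Lemma 8 is a discrete-time counterpart of the diffusion associated with Fathi's (2019) Stein kernel. Our direct proof combines conjugate priors (Diaconis and Ylvisaker, 1979) with the covariance argument of Chewi and Pooladian (2023).

## B Theoretical Proofs

Entropies are in nats, and cells of measure zero are ignored. We use three standard facts about a probability density $e^{-V}$.

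- **Brascamp–Lieb (1976).** If $V-c|x|^2/2$ is convex, possibly taking the value $+\infty$, the covariance is at most $I/c$.
- **Cramér–Rao.** If $V$ is smooth and strongly convex on $\mathbb R^D$ with $\nabla^2V\preceq I/c$, the covariance is at least $cI$.
- **Prékopa (1973).** If $V$ is convex, the one-dimensional marginals have log-concave densities and tail functions.

### B.1 Proof of Theorem 3

We begin with three lemmata.

**Lemma 7 (entropy of a convex partition).** *Let $Z$ label the cell containing $X$ in a finite convex partition, and let $C=\operatorname{Cov}(X\mid Z)$. Then $C\preceq I$ and*

$$\mathbb E\operatorname{tr}(I-C)\le\mathbb E\ln\det C^{-1}\le2H(Z).$$

*Proof.* Brascamp–Lieb gives $C\preceq I$, and $1-c\le\ln(1/c)$ gives the first inequality. For the second, $H(Z)=h(X)-h(X\mid Z)$, and Gaussians maximize differential entropy at a given covariance. ∎

**Lemma 8 (linear noise inside a convex set).** *Let $\mu$ be $\gamma$ conditioned on a convex set $\Omega$ of positive measure, and let $\bar x$ be its mean. For every $\rho\in(0,1)$ there is an exchangeable pair $(X,Y)$ with marginals $\mu$ such that, for all $v$,*

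$$
\mathbb E\big[e^{v\cdot(Y-\bar x-\rho(X-\bar x))}\mid X\big]\le e^{(1-\rho^2)|v|^2/2}. \tag{1}
$$

*In particular, $\mathbb E[Y\mid X]=\rho X+(1-\rho)\bar x$ and $\operatorname{Cov}(Y\mid X)\preceq(1-\rho^2)I$.*

*Proof.* First suppose $\Omega$ is compact. Translate $\mu$ so that $\bar x=0$, and let $|x|\le R_0$ on $\Omega$. Fix $0<c<\rho/(1-\rho)$ and put

$$\tau=\frac1c-\frac1{\rho(1+c)}>0 .$$

Let $\mathcal C$ consist of the $2R_0/(\rho\tau)$-Lipschitz functions $\psi$ on $\Omega$ with $\psi(0)=0$ and $\psi-c|x|^2/2$ convex. This set is convex, is compact in the uniform norm, and contains $c|x|^2/2$. For $\psi\in\mathcal C$ define

$$
\varphi(\theta)=\ln\int e^{\theta\cdot x-\psi(x)}d\mu(x),\qquad
G_x(\theta)=\frac{\varphi(\theta)}\rho+\frac\tau2|\theta|^2-\theta\cdot x,\qquad
\widehat\psi(x)=\ln\frac{\int e^{-G_x}d\theta}{\int e^{-G_0}d\theta}.
$$

Brascamp–Lieb gives $\nabla^2\varphi\preceq I/(1+c)$, so $\nabla^2G_x\preceq I/c$. The gradient and Hessian of $\widehat\psi$ are the mean and covariance of the density proportional to $e^{-G_x}$. Cramér–Rao therefore gives $\nabla^2\widehat\psi\succeq cI$. Under the same density $\mathbb E\nabla G_x=0$. Since $|\nabla\varphi|\le R_0$, this gives $|\nabla\widehat\psi|\le2R_0/(\rho\tau)$ on $\Omega$.

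Thus $\psi\mapsto\widehat\psi$ maps $\mathcal C$ to itself, and it is $2/\rho$-Lipschitz in the uniform norm. By Schauder's theorem it has a fixed point $\psi$.

Draw $(X,\theta)$ from the law proportional to $e^{-G_x(\theta)-\psi(x)}\,d\mu(x)\,d\theta$. The fixed-point equation says that $X\sim\mu$. Let $Y$ be a conditionally independent copy of $X$ given $\theta$. Then

$$
Y-\rho X+\rho\tau\theta=\big(Y-\nabla\varphi(\theta)\big)+\rho\nabla G_X(\theta). \tag{2}
$$

Given $(X,\theta)$, the first term on the right has log-moment generating function

$$\varphi(\theta+v)-\varphi(\theta)-v\cdot\nabla\varphi(\theta)\le\frac{|v|^2}{2(1+c)}.$$

For the second term, $G_x(\theta-v)\le G_x(\theta)-v\cdot\nabla G_x(\theta)+|v|^2/(2c)$. Exponentiating and integrating gives $\mathbb E[e^{v\cdot\nabla G_X}\mid X]\le e^{|v|^2/(2c)}$. Hence, for every bounded continuous $g\ge0$,

$$
\mathbb E\big[g(X)e^{v\cdot(Y-\rho X+\rho\tau\theta)}\big]\le\exp\Big(\frac{|v|^2}2\Big(\frac1{1+c}+\frac{\rho^2}c\Big)\Big)\mathbb Eg(X). \tag{3}
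$$

Taking expectations in (2) gives $\mathbb E\theta=0$. The density of $\theta$ is proportional to $e^{-(1/\rho-1)\varphi-\tau|\theta|^2/2}$, so Brascamp–Lieb gives $\mathbb E|\tau\theta|^2\le\tau D$.

Now let $c\uparrow\rho/(1-\rho)$. Then $\tau\theta\to0$ in probability, and $1/(1+c)+\rho^2/c\to1-\rho^2$. Any weak subsequential limit of $(X,Y)$ is exchangeable, has marginals $\mu$, and satisfies (1) by Fatou's lemma applied to (3).

For general $\Omega$, intersect its closure with growing balls. The measures and their means converge, so the same limiting argument applies. ∎

**Lemma 9 (entropy of one threshold).** *In the setting of Lemma 8, let $a$ be an affine function with $p:=\mathbb P(a(X)>0)\in(0,1)$. Let $f_0$ be the density of $a(X)$ at zero, and let $d=(-a(\bar x))_+$. For every $\varepsilon\in(0,1)$,*

$$
H\big(\mathbf 1_{a(X)>0}\mid Y\big)\le\big(4+\ln\tfrac1\varepsilon\big)p+(1+\varepsilon)(1-\rho)f_0d .
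$$

*Proof.* Put $\xi=\mathbf 1_{a(X)>0}$, $a'=a(Y)$, $\kappa=f_0/p$ and $b=(1+\varepsilon)\kappa$. Log-concavity of the tail gives $\mathbb P(a'>t)\le pe^{-\kappa t}$ for every real $t$. Consequently,

$$
\mathbb E(a')_+\le\frac p\kappa,\qquad
\mathbb E\min(1,e^{ba'})=\int_{-\infty}^0be^{bt}\,\mathbb P(a'>t)\,dt\le\frac{(1+\varepsilon)p}{\varepsilon}.
$$

Linearity of $\mathbb E[Y\mid X]$ gives

$$\mathbb E[\xi a']=\rho\,\mathbb E[\xi a(X)]+(1-\rho)p\,a(\bar x)\ge-(1-\rho)pd.$$

Since $(-a')_+=(a')_+-a'$, it follows that $\mathbb E[\xi(-a')_+]\le p/\kappa+(1-\rho)pd$.

Predict $\xi$ from $Y$ with odds $w=\varepsilon\min(1,e^{ba'})$. Conditional entropy is at most the log loss of any predictor, so

$$
H(\xi\mid Y)\le\mathbb E[\ln(1+w)-\xi\ln w]\le(1+\varepsilon)p+p\ln\tfrac1\varepsilon+b\,\mathbb E[\xi(-a')_+].
$$

Substituting the preceding estimate proves the claim. ∎

*Proof of Theorem 3.* It suffices to treat $\varepsilon\le1/2$ and obtain $1+O(\varepsilon)$ in place of $1+\varepsilon$. Put $j_0=\lceil6/\varepsilon^3\rceil$.

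**Reductions.** Lemma 7 bounds the left side of the theorem by $\beta/\sigma^2$. This is enough if $k\le j_0$ or $n\le4k$, so assume that neither holds.

We may also assume that the sets $\{\ell_i=\ell_j\}$ are distinct hyperplanes for distinct pairs. Arbitrarily small perturbations of the scores that respect the tie-breaking order achieve this, and the selected sets converge almost everywhere. The left side is the expectation of a bounded continuous function of $C_S$, so it converges too.

**Step 1: a random subpool.** Independently of $X$, place each index in a set $A$ with probability $q=j_0/((1+\varepsilon)k)$. If $|A|\ge j_0$, let $J$ be the index with the $j_0$-th largest score in $A$, and let $T$ contain the $j_0-1$ better indices of $A$. For fixed $A$, the labels $(T,J)$ partition the input space into polyhedra. If $|A|<j_0$, use the single cell $\mathbb R^D$.

Let $\mathcal G$ denote $A$ together with the label. Write $\Omega$, $\bar x$ and $C$ for the corresponding cell, mean and covariance. The expected number of labels is at most

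$$1+j_0q^{j_0}\binom n{j_0}\le2j_0e^{j_0L}.$$

Lemma 7, Jensen's inequality and $\ln(2j_0)\le\varepsilon j_0$ give

$$
\mathbb E\operatorname{tr}(I-C)\le2(1+\varepsilon)j_0L. \tag{4}
$$

Let $\mathcal R=\{i\notin A:\ell_i(X)>\ell_J(X)\}$, with $\mathcal R=\varnothing$ if $|A|<j_0$. The rank of $J$ among all scores is the position of the $j_0$-th success in independent trials of probability $q$. Hence $\mathbb E|\mathcal R|\le j_0/q\le2k$.

Let $F$ be the event that $J$ exists and has rank at least $k$. Its conditional probability given $X$ is constant, so $F$ is independent of $X$. By Chebyshev's inequality,

$$
\mathbb P(F^c)\le\mathbb P(\operatorname{Bin}(k-1,q)\ge j_0)+\mathbb P(\operatorname{Bin}(n,q)<j_0)\le\frac4{\varepsilon^2j_0}+\frac2{j_0}\le\varepsilon .
$$

On $F$ we have $S\subseteq\mathcal R\cup T\cup\{J\}$.

**Step 2: the total boundary area.** Fix $\mathcal G$ with $|A|\ge j_0$. For $i\notin A$, let $a_i$ be the signed distance to $\{\ell_i=\ell_J\}$, positive where $\ell_i>\ell_J$. Let $p_i,f_i,d_i$ be the quantities $p,f_0,d$ of Lemma 9 for $a_i$ on $\Omega$. Set $f_id_i=0$ if $p_i\in\{0,1\}$ or $|A|<j_0$. We claim that

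$$
\mathbb E\sum_{i\notin A}f_id_i\le\frac1q\,\mathbb E\operatorname{tr}(I-C)\le(1+\varepsilon)^2\beta. \tag{5}
$$

Consider a polyhedron $\Omega'$ with Gaussian mean $\bar x'$ and covariance $C'$. Apply the divergence theorem to $x-\bar x'$ times the Gaussian density. With $\gamma^+$ denoting Gaussian surface area,

$$
\sum_{E\text{ facet of }\Omega'}\gamma^+(E)\operatorname{dist}(\bar x',\operatorname{aff}E)=\gamma(\Omega')\operatorname{tr}(I-C'). \tag{6}
$$

Suppose $0<p_i<1$, and insert $i$ into the subpool. The cell of $A'=A\cup\{i\}$ with the same label is $\Omega'=\Omega\cap\{a_i\le0\}$. It has a facet $E=\Omega\cap\{a_i=0\}$ of area $\gamma(\Omega)f_i$.

Removing the part of $\Omega$ where $a_i>0$ lowers the mean of $a_i$. Hence $d_i\le\operatorname{dist}(\bar x',\operatorname{aff}E)$, and $\gamma(\Omega)f_id_i$ is at most the term of $E$ in (6).

The map $(A,\text{label},i)\mapsto(A',\text{label},E)$ is injective, and $\mathbb P(A)\le\mathbb P(A')/q$. Summing proves the first inequality in (5). The second follows from (4).

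**Step 3: entropy after perturbation.** Put $\rho=\sqrt{1-\sigma^2}$. Given $\mathcal G$, couple $X$ with $Y$ by Lemma 8. Define $\widetilde S=S$ on $F$ and $\widetilde S=\bot$ otherwise.

Given $\mathcal G$ and $\mathcal R$, the event $F$ is determined, and $\widetilde S$ has at most $2^{|\mathcal R|+j_0}$ possible values. Subadditivity over the indicators of $\mathcal R$, Lemma 9 and (5) yield

$$
H_0:=H(\widetilde S\mid Y,\mathcal G)\le(1+\varepsilon)^3(1-\rho)\beta+C_\varepsilon k. \tag{7}
$$

We now bound

$$e_0:=\mathbb E\big|X-\mathbb E[X\mid Y,\mathcal G,\widetilde S]\big|^2$$

from both sides.

For the lower bound, put $N=X-\bar x-\rho(Y-\bar x)$. Then $\mathbb E|N|^2=\sigma^2\,\mathbb E\operatorname{tr}C$. By exchangeability, $N$ satisfies the bound in (1) conditionally on $(Y,\mathcal G)$. Under this conditioning, for an event $E$ of probability $\pi$, Jensen's inequality gives

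$$v\cdot\mathbb E[N\mid E]\le\sigma^2|v|^2/2+\ln(1/\pi).$$

Optimizing over $v$ gives $|\mathbb E[N\mid E]|^2\le2\sigma^2\ln(1/\pi)$. Averaging over the values of $\widetilde S$, we obtain

$$
e_0\ge\sigma^2\,\mathbb E\operatorname{tr}C-2\sigma^2H_0. \tag{8}
$$

For the upper bound, write $Y-(1-\rho)\bar x=\rho X+N'$. Given $(X,\mathcal G)$, the noise $N'$ is centered with covariance at most $\sigma^2I$, and $\widetilde S$ is determined. Because $F$ is independent of $X$, conditioning on a value $\widetilde S=S$ gives $X$ covariance $C_S$. The affine estimator designed for noise covariance $\sigma^2I$ then has error at most

$$
\operatorname{tr}\big(C_S^{-1}+\rho^2\sigma^{-2}I\big)^{-1}=\sigma^2\sum_j\frac1{1+\sigma^2u_j(S)}.
$$

Given $\widetilde S=\bot$, the input is standard Gaussian and the same bound is $\sigma^2D$. Comparing with (8),

$$
\mathbb P(F)\,\sigma^2\,\mathbb E\sum_j\frac{u_j(S)}{1+\sigma^2u_j(S)}\le\mathbb E\operatorname{tr}(I-C)+2H_0 .
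$$

Insert (4) and (7). The theorem follows from $L\le k+\ln n$ and $2(1-\rho)/\sigma^2=2/(1+\rho)\le1+\sigma^2$. ∎

### B.2 Proof of Theorem 2

**Unrestricted routers.** Put $b=2\ln\binom nk$. Projecting outputs onto the range of $\Delta$ cannot increase the error. We may therefore discard the zero singular values and write the target as $Y\sim\mathcal N(0,\operatorname{diag}\lambda)$.

Let $Q_S$ project onto $V_S^\perp$, and put $q_j=\mathbb E(Q_S)_{jj}$ and $p_j=1-q_j$. Then $\sum_jp_j\le m$ and $\mathbb E|Q_SY|^2\le\operatorname{Err}(f)$.

Fix $\theta>0$ and $M=\operatorname{diag}(y_j/\lambda_j)$ with all $y_j>0$. Compress $I+\theta M^{-1}$ to the range of $Q_S$, and apply concavity of the logarithm to each eigenvector of the compression. This gives

$$
\ln\det(M+\theta Q_S)\ge\ln\det M+\sum_j(Q_S)_{jj}\ln(1+\theta\lambda_j/y_j).
$$

Bound $h(Y\mid S)$ by the cross-entropy with $\mathcal N(0,(M+\theta Q_S)^{-1})$. Since $2I(Y;S)\le b$,

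$$
b+\theta\operatorname{Err}(f)\ge\sum_j\big[p_j\ln y_j+q_j\ln(y_j+\theta\lambda_j)+1-y_j\big].
$$

If $p_j>0$, choose $y_j$ with $p_j/y_j+q_j/(y_j+\theta\lambda_j)=1$, and put $\delta_j=q_j/(y_j+\theta\lambda_j)$. The bracket then equals $\operatorname{kl}(q_j\|\delta_j)+\theta\lambda_j\delta_j$. If $p_j=0$, the same holds in the limit $y_j\downarrow(1-\theta\lambda_j)_+$. Thus

$$
\operatorname{Err}(f)\ge\min_\delta\Big[\sum_j\lambda_j\delta_j+\theta^{-1}\Big(\sum_j\operatorname{kl}(q_j\|\delta_j)-b\Big)\Big]
$$

for every $\theta>0$. The constraint is convex and is strictly satisfied at $\delta=q$. Lagrange duality gives $\operatorname{Err}(f)\ge\Phi_{\rm all}(m,b)$.

**Convex cells.** Return to the original coordinates, and set $\lambda_j=0$ for $j>D$. The conditional error on a cell is at least $\operatorname{tr}(\Delta^\top Q_S\Delta\,C_S)$. By interlacing, the $j$-th eigenvalue of $\Delta^\top Q_S\Delta$ is at least $\lambda_{m+j}$.

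In an eigenbasis of this matrix, let $c_j\le1$ be the diagonal entries of $C_S$. Hadamard's inequality gives $\sum_j\ln(1/c_j)\le\ln\det C_S^{-1}$. The conditional error is therefore at least $\Phi_{\rm cvx}(m,\ln\det C_S^{-1})$. This function is convex and nonincreasing in its second argument, so Jensen's inequality and Lemma 7 give the claim.

**Top-$k$ routers.** Apply Theorem 3 with $\eta=\varepsilon/10$. Write $h_0=C_\eta(k+\ln n)$ and choose $\sigma^2=\min\{\eta,h_0/(\eta\beta)\}$.

Split $C_S^{-1}-I=U_S+U_S'$ spectrally, placing the eigenvalues above $\eta/\sigma^2$ in $U_S'$. Let $m_S=\operatorname{rank}U_S'$. Each such eigenvalue has $\sigma^2u/(1+\sigma^2u)\ge\eta/2$, so Theorem 3 gives

$$
\mathbb Em_S\le\frac{10h_0}{\eta^2},\qquad
\mathbb E\operatorname{tr}U_S\le(1+\eta)\Big[(1+\eta)^2\beta+\eta\beta+\frac{h_0}\eta\Big].
$$

For a suitable $C_\varepsilon$, these bounds are at most $s$ and $(1+\varepsilon)\beta+s$.

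Let $Q$ project onto the orthogonal complement of $V_S+\Delta\operatorname{range}(U_S')$. The conditional error is at least

$$
\operatorname{tr}(\Delta^\top Q\Delta\,C_S)=\operatorname{tr}\big(\Delta^\top Q\Delta\,(I+U_S)^{-1}\big)\ge\sum_j\frac{\lambda_{m+m_S+j}}{1+(U_S)_{jj}}.
$$

The last step works in an eigenbasis of $\Delta^\top Q\Delta$ and uses $(A^{-1})_{jj}\ge1/A_{jj}$ for positive definite $A$.

For $\theta>0$ and integer $t$, put

$$g_\theta(t)=\sum_{j>t}\min_{u\ge0}\Big(\frac{\lambda_j}{1+u}+\theta u\Big).$$

The summands are nonnegative and nonincreasing in $j$, so the linear interpolation of $g_\theta$ is convex and nonincreasing. The conditional error is at least $g_\theta(m+m_S)-\theta\operatorname{tr}U_S$. By Jensen's inequality,

$$\operatorname{Err}(f)\ge g_\theta(m+s)-\theta\big((1+\varepsilon)\beta+s\big).$$

By Lagrange duality, the supremum over $\theta$ is the claimed value of $\Phi_{\rm top}$. ∎

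### B.3 Proof of Theorem 4

**Lemma 10 (energy of the leading scores).** *Let $T$ be the sum of the squares of the $k$ largest of $n$ independent standard Gaussians. For every $\varepsilon\in(0,1)$ and all sufficiently large $n/k$,*

$$\mathbb ET\ge(1-\varepsilon)\,2k\ln(en/k),\qquad\operatorname{Var}T\le\mathbb ET .$$

*Proof.* For large $L$, the number of scores above $\sqrt{(2-\varepsilon)L}$ is binomial with mean at least $ke^{\varepsilon L/3}$. By Chebyshev's inequality it is at least $k$ with probability at least $1-\varepsilon/2$. This proves the first claim.

For the second it suffices to show $\operatorname{Var}T=O(k)$. Let $T_+$ be the same sum with the scores replaced by their positive parts, and let $\bar F$ be the Gaussian tail function. By Mills' inequality, $y\mapsto(\bar F^{-1}(e^{-y}))_+^2$ is 2-Lipschitz.

The decreasing order statistics of $n$ standard exponentials have the joint representation $\sum_{l=i}^ne_l/l$, with independent standard exponentials $e_l$. Thus $T_+$ is $2\min(1,k/l)$-Lipschitz in $e_l$. The Efron–Stein inequality gives $\operatorname{Var}T_+\le8k$.

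Finally, $T-T_+$ is bounded by a $\chi_n^2$ variable and vanishes unless fewer than $k$ scores are positive. For $n\ge4k$, that event has probability at most $e^{-n/8}$. Cauchy–Schwarz gives $\mathbb E(T-T_+)^2=O(1)$. ∎

*Proof of Theorem 4.* Work in the right singular basis of $\Delta$. Let the shared LoRAs together reproduce $\Delta$ on the first $m_0$ coordinates. Give their two copies the scores $tx_1$ and $-tx_1$.

As $t\to\infty$, almost every input eventually selects one copy of each shared LoRA and the best $k'=k-k_0$ of the other $n'=n-2k_0$ LoRAs. By dominated convergence it suffices to analyze this limit. We may assume $m_0<D$. Note that $n'/k'\ge n/k$.

On the remaining coordinates, fix $\Sigma=\operatorname{diag}(w_j)$ with $w_j\ge0$ and $\sum_jw_j=1$. Draw independent router vectors $g_i\sim\mathcal N(0,\Sigma)$, and let

$$y=\sum_{i\text{ selected}}g_ig_i^\top X .$$

Given $X$, put $v=X^\top\Sigma X$. The variables $z_i=g_i\cdot X/\sqrt v$ are independent standard Gaussians. Moreover,

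$$g_i=z_i\Sigma X/\sqrt v+g_i^\perp,$$

where the $g_i^\perp$ are centered, independent of each other and of the $z_i$, and have covariance $\Sigma-\Sigma XX^\top\Sigma/v$. Selection depends only on the $z_i$. Hence $T=\sum_{\rm selected}z_i^2$ is independent of $X$, and

$$y=T\Sigma X+\sqrt v\sum_{\rm selected}z_ig_i^\perp .$$

With $\bar T=\mathbb ET$, it follows that

$$
\mathbb E[X_jy_j]=\bar Tw_j,\qquad \mathbb Ey_j^2=w_j^2\,\mathbb ET^2+\bar Tw_j(1-w_j).
$$

The best deterministic multiple $M_jy_j$ therefore estimates $X_j$ with error $1/(1+u_j)$, where

$$
u_j=\frac{\bar T^2w_j}{w_j\operatorname{Var}T+(1-w_j)\bar T}\ \ge\ \bar Tw_j\ \ge\ (1-\varepsilon)(1-k_0/k)\beta\,w_j
$$

by Lemma 10. Choose $w_j$ proportional to $1/\delta_j-1$, for a minimizer of the stated program that uses its whole budget. The LoRAs $W_i=\Delta\operatorname{diag}(M_j)g_ig_i^\top$ attain the bound on average over the $g_i$, and hence for some choice of them. ∎

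### B.4 Proof of Theorem 5

**Lemma 11 (random subspaces).** *For every $\eta\in(0,1)$ there is $d_0$ with the following property. Let $d\ge d_0$ and $p,\delta\in[0,1]$, with $c:=\operatorname{kl}(1-p\|\delta)<\infty$. There is a family of at most $e^{dc/2}$ subspaces of $\mathbb R^d$, each of dimension at most $pd+1$, such that a standard Gaussian $X$ satisfies*

$$\mathbb E\min_V\operatorname{dist}(X,V)^2\le(\delta+\eta)d .$$

*Proof.* Put $q=1-p$ and $a=\min\{d,\lfloor pd\rfloor+1\}$. If $q\le\delta+\eta$, one subspace of dimension $a$ suffices.

Otherwise, let $V$ be uniformly random of dimension $a$. For fixed $x\ne0$, the ratio $\operatorname{dist}(x,V)^2/|x|^2$ has law $\operatorname{Beta}((d-a)/2,a/2)$. By Stirling's formula, its density at $t$ is at least an absolute constant times $\exp(-\frac d2\operatorname{kl}(1-a/d\|t))$.

For $t\in[\delta+\eta/4,\delta+\eta/2]$ we have $\operatorname{kl}(q\|t)\le c-\eta^2/8$, because the derivative in $t$ is at most $-\eta/2$ on $[\delta,\delta+\eta/2]$. Replacing $q$ by $1-a/d$ changes this divergence by $o(1)$, uniformly in $p$ and $\delta$. For large $d$, the ratio is thus at most $\delta+\eta/2$ with probability at least $e^{-dc/2+d\eta^2/20}$.

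Among $\lfloor e^{dc/2}\rfloor$ independent subspaces, one succeeds with probability at least $1-\eta/2$. Averaging over $X$ proves the lemma. ∎

*Proof of Theorem 5.* Put $m=kr$. If $D\le m$, the target can be represented exactly, so assume $D>m$. Fix a large integer $T$, put $\eta=1/T$, and work in the right singular basis.

**Part 1.** Take a minimizer $(p_j,\delta_j)$ for $\Phi_{\rm all}((1-\eta)m,(1-\eta)\beta)$. By joint convexity, its value is at most $\Phi_{\rm all}(m,\beta)+\eta\lambda_1D$.

Let $d=\lfloor D/(kT)\rfloor$, which is at least $d_0$ when $r$ is large. Form $T$ bands of $kd$ consecutive coordinates, and ignore the fewer than $kT$ that remain. Divide each band into $k$ blocks of dimension $d$, one per group. In every block of band $t$, apply Lemma 11 with the band averages $(\bar p_t,\bar\delta_t)$.

A group has one projection $P_i$ for each choice of one subspace in each of its $T$ blocks, namely the projection onto their direct sum. Its rank is at most $(1-\eta)r+T\le r$. By joint convexity of $\operatorname{kl}$, the group has at most $e^{(1-\eta)L}\le\lfloor n/k\rfloor$ members. Add duplicates to reach $n$ LoRAs.

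Maximizing $|P_ix|^2$ selects the nearest subspace in every block. Bound $\lambda_j$ by its maximum in each band. The differences between band maxima and minima sum to at most $\lambda_1$, so

$$
\operatorname{Err}(f)\le\sum_j\lambda_j\delta_j+\lambda_1(kd+\eta D+kT)\le\Phi_{\rm all}(m,\beta)+\lambda_1D\,(3\eta+T/r).
$$

Choose $T$ large and then $K$ large.

**Part 2.** Distribute the first $m'=k(r-T)$ coordinates equally among the groups. Include each group's share in all of its projections. Take a minimizer for $\Phi_{\rm cvx}(m',(1-\eta)\beta)$, whose value is at most

$$\Phi_{\rm cvx}(m,\beta)+\lambda_1(kT+\eta D).$$

If fewer than $kTd_0$ coordinates remain, ignoring them costs at most $\lambda_1DTd_0/r$. Otherwise, repeat Part 1 on them with $p=0$, for which $\operatorname{kl}(1\|\delta)=\ln(1/\delta)$. The subspaces are lines, so every projection has rank at most $r$.

List both unit vectors of every line. Give the choice $(c_1,\dots,c_T)$ the linear score $\sum_tc_t\cdot x$. Its maximizer again selects the nearest line in every block. Each group has at most $2^Te^{(1-\eta)L}\le\lfloor n/k\rfloor$ members, and the error estimate is as in Part 1. ∎

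### B.5 Proofs of Theorem 1 and Corollary 6

Setting $\delta_j=1$ on $t$ coordinates, and using convexity in the budget, gives

$$
\Phi_{\rm top}(m,b)\le\Phi_{\rm top}(m+t,b)+\lambda_1t,\qquad
\Phi_{\rm top}(m,(1-\eta)b)\le\Phi_{\rm top}(m,b)+\eta\lambda_1D. \tag{9}
$$

Spreading the budget evenly gives $\Phi_{\rm top}(m,b)\le\lambda_1D^2/b$.

*Proof of Theorem 1.* For the classes all and cvx, combine Theorems 2 and 5.

For top, fix a small $\eta$ and apply Theorem 2 with this parameter. When $k$ and $n/k$ are large, $s\le\eta^2\beta$. If $s\le\eta D$, then (9) gives

$$\mathcal E_{\rm top}\ge\Phi_{\rm top}(m,\beta)-O(\eta)\lambda_1D.$$

Otherwise $D\le\eta\beta$, so $\Phi_{\rm top}(m,\beta)\le\eta\lambda_1D$ and the same bound is trivial. This argument places no condition on $r$.

For the upper bound, we may assume $D>m$, since otherwise a constant router represents $\Delta$ exactly. Apply Theorem 4 with $k_0=1$ and $m_0=m-k+1$. Every subset has active rank at most $m$. By (9), the error exceeds $\Phi_{\rm top}(m,\beta)$ by at most $\lambda_1D(1/r+\eta+1/k)$. ∎

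*Proof of Corollary 6.* The lower bound in Part 1 was just proved. If $r=o(L)$, use Theorem 4 with $k_0=0$ and observe that

$$
\Phi_{\rm top}(0,\beta)-\Phi_{\rm top}(m,\beta)\le\lambda_1\min\{m,D^2/\beta\}\le\lambda_1D\sqrt{m/\beta}=o(\lambda_1D).
$$

If $L=o(r)$, use a constant router and the Eckart–Young approximation. Its error is zero when $D\le m$. Otherwise it exceeds $\Phi_{\rm top}(m,\beta)$ by at most $\lambda_1\beta=o(\lambda_1D)$.

For Part 2, let $\varepsilon$ tend to zero slowly in Theorems 2 and 4. Both errors then lie between quantities of the form $\Phi_{\rm top}(o(\beta),(1+o(1))\beta)$. The Lagrange conditions give the minimizer $\delta_j=\min\{1,(j/M)^{a/2}\}$. Since $a<2$, the budget constraint gives $Ma/(2-a)\sim\beta$. The value is asymptotic to

$$
M^{1-a}\Big(\frac2{2-a}+\frac1{a-1}\Big)\sim\frac1{a-1}\Big(\frac a{2-a}\Big)^a\beta^{1-a}.\qquad ∎
$$
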